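# On the block maxima method under seasonality: optimal rates for return levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annual maxima are often preferred to threshold exceedances because they seem to make a model of the seasons unnecessary. We determine what it costs to ignore the seasons. The setting is the Poisson process model with $k$ independent years, in which the extremes are of Gumbel type with unknown seasonal location and scale or, equivalently, of Fréchet type with unknown seasonal scale and index. If the Gumbel scale (the Fréchet index) is smooth and not constant, the local minimax error for the $k^\tau$-year return level is $k^{-E+o(1)}$. The exponent $E\in(0,1/2)$ is given by an elliptic integral and depends only on $\tau$ and on the seasonal amplitude.

A single estimator based on the annual maxima attains this exponent. No estimator improves on it by also using the undated exceedances of a threshold that is passed $k^{o(1)}$ times a year. In contrast, the annual maxima together with their dates give the rate $k^{-1/2}$, up to logarithms. For heavy tails with Lipschitz seasonal location, scale and shape, the last result remains true and we find the worst-case exponent for undated data.

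## 1. Introduction

The *block maxima* (BM) method estimates the level exceeded once in $T$ years from the largest observation of each year. The *peaks-over-threshold* (POT) method uses all observations above a high threshold. In their standard forms, both keep the sizes of the selected observations and discard the time of year at which they occurred.

For independent and identically distributed (i.i.d.) observations, Ferreira and de Haan (2015) showed that the BM probability weighted moment estimators are asymptotically normal and compare well with their POT counterparts. Dombry and Ferreira (2019) treated maximum likelihood, Bücher and Zhou (2021) extended the discussion to stationary series, and Belzile and Davison (2026) study the choice of block length.

One of the practical reasons that Ferreira and de Haan give for the BM method is seasonality. Annual maxima are identically distributed however the distribution varies within the year. They need not follow an extreme value distribution, however, and it is this distribution that makes extrapolation possible.

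Whether the seasons should be modelled has long been debated. Carter and Challenor (1981) recommended treating the months separately. Jonathan, Ewans and Forristall (2008) argued for covariate models, while Mackay, Challenor and Bahaj (2010) found in simulations that nonseasonal models can do better than models with discrete seasons. Rossi, Fiorentino and Versace (1984) fitted a product of two Gumbel distributions to annual maxima. There is also asymptotic theory for dated observations with a varying tail [Einmahl, de Haan and Zhou (2016), de Haan and Zhou (2021)]. These works study particular procedures. We know of no result on what the best procedure can achieve without the dates.

We answer this question in the point process model of Smith (1989), with unknown seasonal parameter functions. Suppose that there are $k$ years of data and that $T=k^\tau$. Let the extremes be of Gumbel type, possibly after taking logarithms, with a smooth nonconstant scale. The findings are as follows.

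- From the annual maxima, the return level can be estimated with error $k^{-E_\kappa(\tau)+o(1)}$. Here $\kappa$ measures the seasonal amplitude and $E_\kappa$ is defined in (3). The exponent is positive for every $\tau$, so extrapolation far beyond the data remains possible.
- The exponent is less than $1/2$ and is optimal in the local minimax sense. It remains optimal if the seasonal scale is known and $k^{o(1)}$ undated exceedances per year are added. Thus BM and POT have the same exponent.
- Up to $T=k^{1/K}$, where $K$ is the complete elliptic integral of modulus $\kappa$, the optimal exponent is that of the empirical quantile. For strong seasonality this critical return period approaches $k^{2/\pi}$.
- With the date of each annual maximum, the error drops to $k^{-1/2}$ times a power of $\log k$.

For example, if the scale varies by ten per cent over the year and $T=k$, the exponent is about $0.15$ without dates and $1/2$ with them.

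The undated problem amounts to extrapolating a mixture of exponentials [Jewell (1982)], and we use several known ideas. Power laws for the extrapolation of completely monotone functions from an interval, under deterministic errors, were found by Brown and Grabovsky (2024). Batenkov, Demanet and Mhaskar (2019) used potential theory for a related weighted problem. The link between minimax rates and moduli of continuity is due to Donoho and Liu (1991), and Polyanskiy and Wu (2019) bound such moduli for mixtures by complex analysis. Our least favourable perturbations are variants of Müntz–Legendre polynomials [Borwein, Erdélyi and Zhang (1994)], with exponents placed as in Zolotarev's problem [Gonchar (1969)].

Section 2 presents the model, the estimators and their rates. Section 3 contains the lower bound and the comparison of the methods, including monthly blocks. The proofs are in Section 4, and the exponent is evaluated in the Appendix. Years are independent throughout, and distributions with a finite right endpoint are not treated.

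## 2. The estimators and their properties

Let $s\in[0,1]$ denote the time of year. The extreme events of each year are the points $(s,x)$ of a Poisson process, and the processes of the $k$ years are i.i.d. The expected number of points per year with date in $I$ and size above $x$ is $\Lambda_I(x)=\int_I\lambda(s,x)\,ds$, where

$$
\lambda(s,x)=c(s)\,\bigl(e^x-b(s)\bigr)^{-\alpha(s)},\qquad x\ge0. \tag{1}
$$

The functions $c>0$, $\alpha>0$ and $b$, with $|b|<1$, are Lipschitz and unknown. We call (1) the *full model*. In terms of $e^x$ it is the generalized extreme value (GEV) model with seasonal location, scale and positive index $1/\alpha(s)$. The bound on $b$ is met by taking the unit of measurement, which serves as the threshold, large enough.

The *basic model* is the case $b\equiv0$, in which we let $x$ range over the whole line:

$$
\lambda(s,x)=c(s)e^{-\alpha(s)x},\qquad x\in\mathbb R. \tag{2}
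$$

In terms of $x$ this is the Gumbel model with seasonal location and scale. In terms of $e^x$ it is the Fréchet model with seasonal scale and index.

Write $\Lambda=\Lambda_{[0,1]}$, $\alpha_-=\min\alpha$ and $\alpha_+=\max\alpha$. Let $M_i$ be the maximum of year $i$ and $S_i$ its date. In the full model, put $M_i=0$ if there is no point. The distribution function of $M_i$ is $G=e^{-\Lambda}$, and the *$T$-year return level* $x_T$ solves $\Lambda(x_T)=1/T$. A small error in $x_T$ is a relative error in $e^{x_T}$.

All limits are taken as $k\to\infty$, with
$$
L=\log k,\qquad T=T_k,\qquad (\log T)/L\to\tau\in(0,\infty).
$$

For $0\le\kappa<1$ and $0\le y\le1$, define
$$
F_\kappa(y)=\int_0^y\frac{dv}{\sqrt{(1-v^2)(1-\kappa^2v^2)}},\qquad K=F_\kappa(1),\qquad \omega_\kappa(y)=1-\frac{F_\kappa(y)}{K},
$$
and
$$
E_\kappa(\tau)=\frac12\max_{0\le y\le1}\bigl\{\omega_\kappa(y)-\tau(1-y)\bigr\}. \tag{3}
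$$
Set $E_1(\tau)=1/2$. Then $E_\kappa(\tau)$ is continuous in $\kappa\in[0,1]$, and it lies in $(0,1/2)$ for $\kappa<1$; see the Appendix.

### 2.1. Return levels from annual maxima

The first estimator needs only the following property of the maxima.

**Condition 2.1.** There are constants $C$ and $0<t_-\le t_+\le\infty$, with $t_-$ finite, and a signed measure $\mu$ on $[t_-,t_+]\cap\mathbb R$ of total variation at most $C$, such that $\Lambda(x)=\int e^{-tx}\mu(dt)$ satisfies
$$
\Lambda(x)\ge C^{-1}(1+x)^{-C}e^{-t_-x},\qquad -\Lambda'(x)\ge\Lambda(x)/C,\qquad x>0 .
$$
The maxima are i.i.d., and $-\log P(M_i\le x)=\Lambda(x)\{1+O(k^{-1/2})\}$ uniformly in $x\ge0$. The measure $\mu$ may depend on $k$.

The basic model satisfies the condition with $[t_-,t_+]=[\alpha_-,\alpha_+]$. The full model satisfies it with $[t_-,t_+]=[\alpha_-,\infty]$, by the binomial series for $(1-be^{-x})^{-\alpha}$. In both cases, the lower bound on $\Lambda$ follows by integrating over the dates within $1/(1+x)$ of a minimizer of $\alpha$.

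The $O(k^{-1/2})$ term allows for misspecification, as the condition $\sqrt kA(m)=O(1)$ does in Ferreira and de Haan (2015). Nothing else is assumed about dependence within a year.

Let $G_k$ be the empirical distribution function of the maxima, and put
$$
\hat a=(1-L^{-1/2})\,L\big/\max_iM_i .
$$
Let $\mathcal C(\beta)$ be the set of signed measures $\tilde\mu$ on $[\hat a,\beta]\cap\mathbb R$, of total variation at most $L$, such that
$$
\Bigl|\int e^{-tx}\tilde\mu(dt)+\log G_k(x)\Bigr|\le Lk^{-1/2}e^{-\hat ax/2}\qquad\text{for all }x\ge0. \tag{4}
$$
Go through the values $\beta=\hat a+j/L$, $j=1,\dots,\lceil L^2\rceil$, and then $\beta=\infty$. Stop at the first value $\hat\beta$ for which the convex set $\mathcal C(\beta)$ is not empty, and choose any $\hat\mu$ in it. If there is no such value, take $\hat\mu=0$. The estimators are
$$
\hat\Lambda(x)=\int e^{-tx}\hat\mu(dt),\qquad \hat x_T=\inf\{x\ge0:\hat\Lambda(x)\le1/T\}. \tag{5}
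$$
They do not use the constants of Condition 2.1.

**Theorem 2.1.** *Assume Condition 2.1 and let $\kappa=t_-/(2t_+-t_-)\in[0,1]$. For every $\varepsilon>0$, with probability tending to one,*
$$
\sup_{0\le x\le x_T+1}\Bigl|\frac{\hat\Lambda(x)}{\Lambda(x)}-1\Bigr|\le k^{-E_\kappa(\tau)+\varepsilon}
\qquad\text{and}\qquad
|\hat x_T-x_T|\le k^{-E_\kappa(\tau)+\varepsilon}.
$$

**Remark 2.1.** Fitting a single GEV distribution does not achieve this. Consider the basic model, and suppose that $\alpha$ attains its minimum only on a null set. Then $\log\Lambda(x)+\alpha_-x$ tends to $-\infty$ and is $o(x)$. Fit a GEV distribution to the $e^{M_i}$, and suppose that the parameter estimates converge at rate $o_P(1/L)$ to limits with positive scale and index. The fitted $\log\Lambda(x_T)$ is then a fixed affine function of $x_T$, up to $o_P(1)$. Hence the ratio of fitted to true return period tends to zero or infinity.

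Such a tail has no second-order expansion with $\rho<0$. For nonnegative extreme value index, this is the case left out of Theorem 2.4 of Ferreira and de Haan (2015).

### 2.2. Return levels from dated annual maxima

For $\vartheta=(c,\alpha,b)\in(0,\infty)^2\times(-1,1)$, write
$$
\lambda_\vartheta(x)=c(e^x-b)^{-\alpha},\qquad \Phi(\vartheta)=\bigl(\lambda_\vartheta(0),\lambda_\vartheta(1),\lambda_\vartheta(2)\bigr).
$$
The map $\Phi$ is a diffeomorphism onto an open set (see Section 4). Put $R_x(z)=\lambda_{\Phi^{-1}(z)}(x)$ on this set and $R_x(z)=0$ elsewhere.

Divide the year into $J=\lceil\sqrt k\rceil$ equal periods $I$, and define
$$
\hat Z_I=\frac Jk\sum_{i=1}^k\frac{1\{S_i\in I\}}{G_k(M_i)}\bigl(1\{M_i>j\}\bigr)_{j=0,1,2},\qquad
\check\Lambda(x)=\frac1J\sum_IR_x(\hat Z_I).
$$
The vector $\hat Z_I/J$ consists of Nelson–Aalen estimators, run downwards in level. Let $\check x_T$ be obtained from $\check\Lambda$ as in (5).

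**Theorem 2.2.** *In the full model, and hence in the basic model, $|\check x_T-x_T|\le L^5k^{-1/2}$ with probability tending to one.*

The exponent $1/2$ cannot be improved even if all points above zero are observed with their dates. Indeed, replacing $c$ by $(1+k^{-1/2})c$ gives a contiguous alternative and moves $x_T$ by an amount of order $k^{-1/2}$.

## 3. Theoretical comparison between the BM and POT methods

In this section we work in the basic model, with
$$
\kappa=\frac{\alpha_-}{2\alpha_+-\alpha_-}.
$$
Fix thresholds $u_k=o(\log k)$. They may tend to $-\infty$, so the expected number of exceedances per year may grow like $k^{o(1)}$. The *undated record* gives, for each year, the annual maximum and the sizes of all points above $u_k$. Any estimator based on annual maxima, or on the sizes of the exceedances of a threshold not below $u_k$, is a function of this record.

### Annual blocks

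**Theorem 3.1.** *In the basic model, let $\alpha$ be infinitely differentiable and not constant, and let $\varepsilon>0$. There are smooth functions $\varphi_k$ with compact support in $(0,1)$, tending to zero uniformly together with each of their derivatives, with the following property. Let the superscripts $0$ and $1$ refer to the parameters $(c,\alpha)$ and $(c+\varphi_k,\alpha)$. Then the total variation distance between the laws $P^0$ and $P^1$ of the undated record tends to zero, while for large $k$*
$$
\Bigl|\frac{\Lambda^1(x_T^0)}{\Lambda^0(x_T^0)}-1\Bigr|\ge k^{-E_\kappa(\tau)-\varepsilon},\qquad
|x_T^1-x_T^0|\ge2k^{-E_\kappa(\tau)-\varepsilon}. \tag{6}
$$
*Consequently, every estimator $\tilde x_T$ based on the undated record satisfies*
$$
\liminf_{k\to\infty}\ \max_{j=0,1}P^j\bigl(|\tilde x_T-x_T^j|\ge k^{-E_\kappa(\tau)-\varepsilon}\bigr)\ge\tfrac12 .
$$

Both hypotheses satisfy Condition 2.1 with the same constants. Theorems 2.1 and 3.1 therefore identify $E_\kappa(\tau)$ as the local minimax exponent of both methods. We note three consequences.

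- *Smoothness does not help.* The hypotheses share the same $\alpha$, and their difference tends to zero in every $C^r$ norm. The lower bound also holds in any larger model, such as the one with unknown constant shape and unknown smooth seasonal location and scale.

- *There is a critical return period.* For $\tau\le1/K$ we have $E_\kappa(\tau)=(1-\tau)/2$, which corresponds to the error $\sqrt{T/k}$ of the empirical quantile. For $\tau>1/K$ the optimal exponent is strictly larger than $(1-\tau)/2$.

- *The worst-case exponent in the full model is $E_0(\tau)$.* Theorem 2.1 gives this exponent throughout the full model. Theorem 3.1 with $\alpha_+/\alpha_-$ large shows that no greater one can be guaranteed. Explicitly,
$$
E_0(\tau)=
\begin{cases}
\dfrac{1-\tau}2, & \tau\le2/\pi,\\[2mm]
\dfrac1\pi\arcsin\dfrac2{\pi\tau}-\dfrac{\tau-\sqrt{\tau^2-4/\pi^2}}2, & \tau>2/\pi.
\end{cases} \tag{7}
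$$

The following values show that even weak seasonality causes most of the loss.

| $\alpha_+/\alpha_-$ | $1/K$ | $E_\kappa(1)$ | $E_\kappa(2)$ |
|---|---|---|---|
| $1$ | $0$ | $0.500$ | $0.500$ |
| $1.1$ | $0.484$ | $0.152$ | $0.087$ |
| $2$ | $0.618$ | $0.110$ | $0.054$ |
| $\infty$ | $0.637$ | $0.105$ | $0.051$ |

### Monthly blocks

Now divide the year into a fixed finite number of intervals $I$, called months. Let $\kappa_I$ be defined like $\kappa$ from the range of $\alpha$ on $I$, and put
$$
\tau_I=\tau\,\frac{\min_I\alpha}{\alpha_-},\qquad E^*=\min_I\bigl\{E_{\kappa_I}(\tau_I)+\tau_I-\tau\bigr\}.
$$

**Theorem 3.2.** *In the basic model, let $\alpha$ be infinitely differentiable and not constant on any month, and let $\varepsilon>0$. There is an estimator of $x_T$ based on the monthly maxima whose error is at most $k^{-E^*+\varepsilon}$ with probability tending to one. If the undated record is given separately for each month, the final assertion of Theorem 3.1 holds, for perturbations of the same kind, with $E^*$ in place of $E_\kappa(\tau)$. Moreover, $E^*<1/2$.*

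To summarize, in the basic model the choice between annual maxima and undated exceedances does not affect the optimal exponent, whereas information about the dates does. These statements concern exponents only. They do not compare the factors $k^{o(1)}$, which can matter for short records. The lower bounds do not cover parametric seasonal models, or thresholds exceeded polynomially often per year.

## 4. Proofs

In this section $C$ denotes a finite constant that may change from line to line. We write $\omega=\omega_\kappa$ and $\Sigma=[1,1/\kappa]$, with $\Sigma=[1,\infty)$ if $\kappa=0$.

We use two facts from potential theory [see Ransford (1995)]. First, a subharmonic function that is bounded above on an open subset of a half-plane is bounded by the supremum of its upper limits at the finite boundary points. Second, a bounded superharmonic function on a half-plane with boundary values zero is the Green potential of its Riesz measure.

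Four lemmas come first.

**Lemma 4.1.** *Let $0\le\kappa<1$. The function $\omega$ extends continuously to $\{\operatorname{Re}p\ge0\}$, with values in $[0,1]$. The extension equals $1$ on the imaginary axis, equals $0$ on $\Sigma$ and is harmonic elsewhere. Furthermore:*

1. *$\omega(y+ir)\ge\omega(y)$ for $0<y<1$ and real $r$.*
2. *For $\varepsilon\in(0,1)$, the set $\{\omega>\varepsilon\}$ has positive distance from $\Sigma$.*
3. *If $\kappa>0$, then for real $p\ge0$*
$$
1-\omega(p)=\int_\Sigma\log\Bigl|\frac{v+p}{v-p}\Bigr|\,\nu(dv),\qquad
\nu(dv)=\frac{dv}{\pi K\sqrt{(v^2-1)(1-\kappa^2v^2)}}.
$$

*Proof.* The Schwarz–Christoffel map $F_\kappa$ takes the first quadrant onto a rectangle with base $[0,K]$, or onto a half-strip if $\kappa=0$. The imaginary axis goes to the left side, $\Sigma$ to the right side, and the rest of the positive axis to the horizontal sides. Put $\omega(p)=\omega(\bar p)=1-\operatorname{Re}F_\kappa(p)/K$. The first assertions follow from the reflection principle.

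In the open first quadrant, $(1-p^2)^{-1/2}$ and $(1-\kappa^2p^2)^{-1/2}$ have arguments in $[0,\pi/2)$. Hence $\partial_r\operatorname{Re}F_\kappa(y+ir)=-\operatorname{Im}F_\kappa'(y+ir)\le0$ for $r>0$, which gives 1.

Part 2 follows from compactness if $\kappa>0$. If $\kappa=0$, the level set $\{\omega=\varepsilon\}$ is the hyperbola branch $\{\sin((1-\varepsilon)\pi/2+ir):r\in\mathbb R\}$, which stays away from $[1,\infty)$.

Finally, the normal derivative of $\omega$ on either side of $\Sigma$ is $|F_\kappa'|/K$, and bounded functions carry no Riesz mass at single points. So $1-\omega$ is bounded and superharmonic, with $-\Delta(1-\omega)=2\pi\nu$ and boundary values zero. This gives 3. ∎

The next lemma says how fast a small exponential mixture must decay.

**Lemma 4.2.** *Let $0\le\kappa<1$, $0<y<1$ and $\varepsilon>0$. There is a constant $C$ with the following property. If $g(\xi)=\int e^{-v\xi}m(dv)$ for a signed measure $m$ on $\Sigma$ of total variation at most one, and $\int_0^\infty|g|\le\delta$ with $0<\delta\le1$, then*
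$$
|g(\xi)|\le C\,\delta^{\omega(y)-\varepsilon}e^{-y\xi},\qquad\xi\ge1 .
$$

*Proof.* It suffices to prove this with $3\varepsilon$ in place of $\varepsilon$, where $3\varepsilon<\omega(y)$. The function $H(p)=\int(v-p)^{-1}m(dv)$ is analytic off $\Sigma$, and
$$
H(p)=\int_0^\infty e^{p\xi}g(\xi)\,d\xi,\qquad\operatorname{Re}p<1. \tag{8}
$$
Thus $|H|\le\delta$ on the imaginary axis. By Lemma 4.1.2, $|H|\le C$ on $D=\{\operatorname{Re}p>0,\ \omega>\varepsilon\}$. The maximum principle, applied to $\log|H|-(\omega-\varepsilon)\log\delta$, gives $|H|\le C\delta^{\omega-\varepsilon}$ on $D$.

By Lemma 4.1.1 and continuity, $|H|\le C\delta^{\omega(y)-2\varepsilon}$ on a fixed vertical strip around $\operatorname{Re}p=y$. Fix an integer $n\ge1/\varepsilon$. Cauchy's estimate and the definition of $H$ yield
$$
|H^{(n)}(y+ir)|\le C\min\bigl(\delta^{\omega(y)-2\varepsilon},\,|r|^{-n-1}\bigr).
$$
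Differentiating (8) $n$ times and inverting the Fourier transform, we get
$$
\xi^ne^{y\xi}|g(\xi)|\le\frac1{2\pi}\int|H^{(n)}(y+ir)|\,dr\le C\delta^{(\omega(y)-2\varepsilon)n/(n+1)}\le C\delta^{\omega(y)-3\varepsilon}.\qquad∎
$$

We now show that this inequality is sharp. Put
$$
W(\tau)=\max_{0\le y\le1}\{\omega(y)+\tau y\}=\tau+2E_\kappa(\tau).
$$
The function $\omega$ is strictly concave on $[0,1]$, with $\omega'(0)=-1/K$ and $\omega'(1-)=-\infty$. Hence $W=1$ on $[0,1/K]$. Also, $W$ is Lipschitz with constant one. Below, $\|\cdot\|_2$ is the norm of $L^2(0,\infty)$.

**Lemma 4.3.** *Let $0<\kappa<1$ and $\tau,\varepsilon>0$, and let $V\subset(1,1/\kappa)$ be open and of full Lebesgue measure. There are a compact set $Q\subset V$ and a constant $C$ with the following property. For all large $\ell$ and every $\xi_0\in[0,\tau\ell]$, some finite sum $g(\xi)=\sum_jw_je^{-v_j\xi}$ with $v_j\in Q$ and real $w_j$ satisfies*
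$$
\sum_j|w_j|\le C\ell,\qquad\max(\|g\|_2,\|g'\|_2)\le e^{-\ell},\qquad|g(\xi_0)|\ge e^{-\ell(W(\tau)+\varepsilon)}.
$$

*Proof. Choice of constants.* Choose $\sigma>\max(\tau,1/K)$ with $W(\sigma)\le W(\tau)+\varepsilon/2$. Let $y\in(0,1)$ solve $\omega'(y)=-\sigma$, so that $W(\sigma)=\omega(y)+\sigma y$. Fix $0<\eta<\min(\sigma-\tau,\varepsilon/4)$. Then fix $\zeta>0$ so small that $y\pm\zeta\in(0,1)$ and
$$
\omega(y\pm\zeta)\ge\omega(y)\mp\sigma\zeta-\eta\zeta/2. \tag{9}
$$

For a compact set $Q$, let $U(p)$ be the integral in Lemma 4.1.3 restricted to $Q$. The integrand is nonnegative, so $U\le1-\omega\le1$. Since $\nu$ is finite and absolutely continuous, we can choose $Q\subset V$ with $\nu(Q)>0$ and
$$
U(y)\ge1-\omega(y)-\eta\zeta/4. \tag{10}
$$

*Construction.* Let $N=\lfloor\ell\nu(Q)\rfloor$ and $v_0=1$. For $1\le j\le N$, let $v_j\in Q$ be the smallest number with $\nu(Q\cap[1,v_j])=j/\ell$. Define
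$$
B(p)=\prod_{j=1}^N\frac{v_j+p}{v_j-p},\qquad
H(p)=\frac{e^{-\ell}B(p)}{(v_1+p)(v_2+p)}=\sum_{j=1}^N\frac{w_j^0}{v_j-p},
$$
and $g_0(\xi)=\sum_jw_j^0e^{-v_j\xi}$. Then (8) holds for $H$ and $g_0$.

The function $v\mapsto\log|(v+p)/(v-p)|$ increases on $(0,p)$ and decreases on $(p,\infty)$. For $p=v_i$ and $j\ne i$, its value at $v_j$ is therefore at most its $\nu$-average over $Q\cap[v_{j-1},v_j]$ if $j>i$, and over $Q\cap[v_j,v_{j+1}]$ if $j<i$. Computing the residue at $v_i$, we obtain
$$
|w_i^0|\le2e^{-\ell}\prod_{j\ne i}\Bigl|\frac{v_j+v_i}{v_j-v_i}\Bigr|\le2e^{-\ell+\ell U(v_i)}\le2 .
$$
Comparison with adjacent averages also gives, for fixed $y'\in[0,1)$,
$$
\ell U(y')-C\le\log B(y')\le\ell U(y'). \tag{11}
$$

We have $|B(y'+ir)|\le B(y')$, factor by factor. Plancherel's identity and (11) now give
$$
\|e^{y'\xi}g_0(\xi)\|_2\le e^{-\ell}B(y')\le e^{-\ell\omega(y')},\qquad0\le y'<1. \tag{12}
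$$
In particular, $\|g_0\|_2\le e^{-\ell}$. Since $H(p)=O(|p|^{-2})$ at infinity, $g_0(0)=0$ and the transform of $g_0'$ is $-pH(p)$. Hence $\|g_0'\|_2\le e^{-\ell}$ as well.

*Locating a large value.* By (10) and (11),
$$
\int_0^\infty e^{y\xi}g_0(\xi)\,d\xi=H(y)\ge C^{-1}e^{-\ell(\omega(y)+\eta\zeta/4)}.
$$
On the other hand, the Cauchy–Schwarz inequality, (12) at $y'=y\pm\zeta$, and (9) give
$$
\begin{aligned}
\int_{\xi\ge0,\ |\xi-\sigma\ell|>\eta\ell}e^{y\xi}|g_0(\xi)|\,d\xi
&\le Ce^{-\ell(\omega(y+\zeta)+\zeta(\sigma+\eta))}+Ce^{-\ell(\omega(y-\zeta)-\zeta(\sigma-\eta))}\\
&\le Ce^{-\ell(\omega(y)+\eta\zeta/2)}.
\end{aligned}
$$
This is negligible compared with $H(y)$. So for large $\ell$ there is a point $\xi_1$ with $|\xi_1-\sigma\ell|\le\eta\ell$ and
$$
|g_0(\xi_1)|\ge e^{-\ell(\omega(y)+\sigma y+2\eta)}\ge e^{-\ell(W(\tau)+\varepsilon)}.
$$
As $\xi_1>\tau\ell\ge\xi_0$, the function $g(\xi)=g_0(\xi+\xi_1-\xi_0)$ has no larger coefficients or norms than $g_0$. It has all the required properties. ∎

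**Lemma 4.4.** *Suppose that $-\Lambda'\ge\Lambda/C_0$ and $x_T\to\infty$. Suppose also that $\tilde\Lambda/\Lambda\to1$ uniformly on $[0,x_T+1]$, and that $|\tilde\Lambda/\Lambda-1|\le\eta_k$ on $[x_T-1,x_T+1]$, where $0<\eta_k\to0$. Then the level obtained from $\tilde\Lambda$ as in (5) is eventually within $2C_0\eta_k$ of $x_T$.*

*Proof.* Let $k$ be large. On $[0,x_T-1]$ we have $T\tilde\Lambda\ge(1-o(1))e^{1/C_0}>1$. On $[x_T-1,x_T-2C_0\eta_k]$ we have $T\tilde\Lambda\ge(1-\eta_k)e^{2\eta_k}>1$. At $x_T+2C_0\eta_k$ we have $T\tilde\Lambda\le(1+\eta_k)e^{-2\eta_k}<1$. ∎

**Proof of Theorem 2.1.** Condition 2.1 gives $\log\Lambda(x)=-t_-x+O(\log(2+x))$. Therefore
$$
x_T=(\tau+o(1))L/t_-,\qquad\max_iM_i=(L+O_P(\log L))/t_-.
$$
It follows that $\hat a\to t_-$ in probability and $P(\hat a<t_-)\to1$.

Let $G$ be the distribution function of $M_i$. By Jaeschke (1979),
$$
\sup_x\frac{|G_k(x)-G(x)|}{\sqrt{G(x)(1-G(x))}}=O_P\bigl(\sqrt{(\log L)/k}\bigr).
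$$
On $[0,\infty)$, $G$ is bounded away from zero and $1-G(x)\le Ce^{-t_-x}$. Together with the last part of Condition 2.1, this shows that $\mu$ satisfies (4) with probability tending to one.

Fix $0<a<t_-$ and $a'>t_+$, taking $a'=\infty$ if $t_+=\infty$. Put $\kappa'=a/(2a'-a)<1$. By the preceding paragraph and the minimality of $\hat\beta$, the following holds with probability tending to one. The measure $\hat\mu-\mu$ is carried by $[a,a']$, its total variation is at most $2L$, and
$$
|\hat\Lambda(x)-\Lambda(x)|\le2Lk^{-1/2}e^{-ax/2},\qquad x\ge0 .
$$

On this event, substitute $\xi=ax/2$ and $v=2t/a-1$, and put
$$
g(\xi)=\frac{e^\xi(\hat\Lambda-\Lambda)(x)}{2L}.
$$
This function has the form required in Lemma 4.2, with modulus $\kappa'$. It satisfies $|g(\xi)|\le\min(k^{-1/2},e^{-\xi})$, so we may take $\delta=(1+L/2)k^{-1/2}$.

Fix $y\in(0,1)$ and $\varepsilon'>0$. Use Lemma 4.2 for $\xi\ge1$ and the bound $|g|\le k^{-1/2}$ for $\xi<1$. For $0\le x\le x_T+1$ we find
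$$
\frac{|\hat\Lambda(x)-\Lambda(x)|}{\Lambda(x)}\le L^Ce^{(t_--a)x}e^\xi|g(\xi)|\le L^Ce^{(t_--a)x}\,\delta^{\omega_{\kappa'}(y)-\varepsilon'}e^{(1-y)\xi}.
$$
Here $\xi\le(\tau+o(1))L/2$. So the right side is at most $k^{-q+o(1)}$, where
$$
q=\tfrac12\bigl\{\omega_{\kappa'}(y)-\varepsilon'-\tau(1-y)\bigr\}-\tau(1-a/t_-).
$$
As $a\uparrow t_-$ and $a'\downarrow t_+$, we have $E_{\kappa'}(\tau)\to E_\kappa(\tau)$. A suitable choice of $a$, $a'$, $y$ and $\varepsilon'$ therefore brings $q$ arbitrarily close to $E_\kappa(\tau)$. This proves the first assertion. The second follows from Lemma 4.4, since $E_\kappa(\tau)>0$. ∎

**Proof of Theorem 2.2.** We first check that $\Phi$ is a diffeomorphism. If $z=\Phi(c,\alpha,b)$, then
$$
\frac{\log(z_0/z_1)}{\log(z_1/z_2)}=\int_1^e\frac{dv}{v-b}\Big/\int_e^{e^2}\frac{dv}{v-b}.
$$
The logarithmic derivative of the right side in $b$ is a weighted average of $1/(v-b)$ over $[1,e]$ minus one over $[e,e^2]$, so it is positive. Hence $b$, and then $\alpha$ and $c$, are smooth functions of $z$ on an open set.

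On $\{x>0\}$, the pair $(S_i,M_i)$ has density $-\partial_x\lambda(s,x)\,G(x)$. Let $\tilde Z_I$ be $\hat Z_I$ with $G$ in place of $G_k$, and write $\vartheta(s)=(c(s),\alpha(s),b(s))$. Then
$$
z_I:=\mathbb E\tilde Z_I=J\int_I\Phi(\vartheta(s'))\,ds'=\Phi(\vartheta(s))+O(1/J),\qquad s\in I .
$$
Each $\tilde Z_I$ is an average of $k$ independent vectors whose size and variance are $O(J)$. Bernstein's inequality, a union bound and $\sup|G_k-G|=O_P(k^{-1/2})$ give
$$
\max_I|\tilde Z_I-z_I|=O_P\bigl(\sqrt{JL/k}\bigr),\qquad\max_I|\hat Z_I-\tilde Z_I|=O_P(k^{-1/2}).
$$

On a compact neighbourhood of the curve $\Phi(\vartheta(\cdot))$, the first two derivatives of $\log R_x$ are bounded by $C(1+x)$. Let $0\le x=O(L)$ be nonrandom. Within distance $1/L$ of the curve, $R_x$ and its first two derivatives are then bounded by $CL^2e^{-\alpha_-x}$. Taylor's formula yields
$$
\check\Lambda(x)-\Lambda(x)=\frac1J\sum_I\nabla R_x(z_I)\cdot(\tilde Z_I-z_I)+O_P\Bigl(L^2e^{-\alpha_-x}\Bigl(\frac{JL}k+\frac1{\sqrt k}+\frac1J\Bigr)\Bigr).
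$$
In the first term the factors $J$ cancel. It is a centred average of $k$ i.i.d. variables bounded by $CL^2e^{-\alpha_-x}$. Since $\Lambda(x)\ge e^{-\alpha_-x}/(CL)$, we conclude that
$$
\check\Lambda(x)/\Lambda(x)=1+O_P(L^4k^{-1/2}).
$$
Apply this at $x=x_T\pm L^5k^{-1/2}$. The result follows because $\check\Lambda$ is nonincreasing and $-\Lambda'\ge\Lambda/C$. ∎

**Proof of Theorem 3.1.** Lowering $u_k$ only adds data, so we may assume that $u_k\le-\sqrt L$. Then $k\exp(-\Lambda(u_k))\to0$ whenever $c$ stays bounded away from zero. Thus, under both hypotheses, all annual maxima exceed $u_k$ with probability tending to one. It is therefore enough to consider $k$ independent Poisson processes on $(u_k,\infty)$ with intensity $-\Lambda'$.

Put
$$
\ell=L/2,\qquad\xi=\alpha_-x/2,\qquad h=\alpha_-|u_k|/2=o(\ell),\qquad f(s)=2\alpha(s)/\alpha_--1 .
$$
Then $e^{-\alpha(s)x}=e^{-\xi}e^{-f(s)\xi}$, and $f$ maps $[0,1]$ onto $\Sigma$. Let $V$ be $(1,1/\kappa)$ with $f(0)$, $f(1)$ and the critical values of $f$ removed. It is open, and it has full measure by Sard's theorem.

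Apply Lemma 4.3 with $\tau+\varepsilon$ in place of $\tau$ and with
$$
\xi_0=\alpha_-x_T^0/2+h=(\tau+o(1))\ell .
$$
This provides $Q$ and $g(\xi)=\sum_jw_je^{-v_j\xi}$.

*The perturbation.* Choose $d\in(0,1)$ with $Q+[0,d]\subset V$. Let $\chi$ be a smooth probability density on $\mathbb R$ that is positive exactly on $(0,d)$, and let $\hat\chi$ be its Laplace transform. For $\xi\ge0$ we have $\hat\chi(\xi)\le1$ and $|\hat\chi'(\xi)|\le1$. Moreover, $\hat\chi(\xi)=e^{-o(\xi)}$ as $\xi\to\infty$.

For each $v\in Q$, some interval in $(0,1)$ is mapped diffeomorphically onto $[v,v+d]$ by $f$. Let $\psi_v(s)=\chi(f(s)-v)|f'(s)|$ on this interval and $\psi_v=0$ elsewhere. Then $\psi_v$ is smooth, each of its derivatives is bounded uniformly in $v$, and
$$
\int_0^1\psi_v(s)e^{-f(s)\xi}\,ds=e^{-v\xi}\hat\chi(\xi).
$$
Define
$$
\varphi_k(s)=e^{-\varepsilon\ell}e^{-f(s)h}\sum_jw_j\psi_{v_j}(s).
$$
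Its derivative of order $n$ is $O(\ell^{n+1}e^{-\varepsilon\ell})$, which tends to zero. In particular, $c+\varphi_k$ is bounded away from zero for large $k$. The resulting change in $\Lambda$ is
$$
D(x):=\Lambda^1(x)-\Lambda^0(x)=e^{-\varepsilon\ell}e^{-\xi}\,(g\hat\chi)(\xi+h). \tag{13}
$$

*The hypotheses cannot be distinguished.* The squared Hellinger distance between the laws of two Poisson processes is at most the integrated squared difference of the square roots of their intensities. Since $\alpha$ is Lipschitz,
$$
|(\Lambda^0)'(x)|\ge C^{-1}e^{-2\xi}/(1+\max(\xi,0)).
$$
By (13), the squared Hellinger distance for $k=e^{2\ell}$ years is thus at most
$$
k\int_{u_k}^\infty\frac{D'(x)^2}{|(\Lambda^0)'(x)|}\,dx\le Ce^{2\ell-2\varepsilon\ell}\int_0^\infty(1+\xi)\bigl(g(\xi)^2+g'(\xi)^2\bigr)d\xi .
$$
By Lemma 4.3, the integral over $[0,2\ell]$ is $O(\ell e^{-2\ell})$. The remainder is of smaller order, because $|g|+|g'|\le C\ell e^{-\xi}$. So the bound is $O(\ell e^{-2\varepsilon\ell})$, and the total variation distance tends to zero.

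*The return levels differ.* We have $1/\Lambda^0(x_T^0)=T=e^{(2\tau+o(1))\ell}$. By (13) and Lemma 4.3,
$$
\frac{|D(x_T^0)|}{\Lambda^0(x_T^0)}\ge\exp\bigl\{\ell\bigl(\tau-W(\tau+\varepsilon)-2\varepsilon-o(1)\bigr)\bigr\}\ge k^{-E_\kappa(\tau)-3\varepsilon/2-o(1)}.
$$
The left side is at most $\sup|\varphi_k|/\min c$, which tends to zero. Since $|(\log\Lambda^1)'|\le\alpha_+$,
$$
|x_T^1-x_T^0|\ge\frac1{\alpha_+}\Bigl|\log\Bigl(1+\frac{D(x_T^0)}{\Lambda^0(x_T^0)}\Bigr)\Bigr|\ge k^{-E_\kappa(\tau)-3\varepsilon/2-o(1)}.
$$
Running the construction with $\varepsilon/2$ in place of $\varepsilon$ gives (6). The events $\{|\tilde x_T-x_T^j|<k^{-E_\kappa(\tau)-\varepsilon}\}$, $j=0,1$, are then disjoint. Their probabilities under $P^0$ and $P^1$, respectively, add up to at most $1+o(1)$, which proves the final assertion. ∎

**Proof of Theorem 3.2.** The months give independent Poisson processes, each of which follows a basic model after rescaling time. For month $I$, the level $x_T$ has return period $1/\Lambda_I(x_T)=k^{\tau_I+o(1)}$.

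Apply Theorem 2.1 to the maxima of each month, and add the estimators $\hat\Lambda_I$. With probability tending to one, the relative error of the sum is $o(1)$ on $[0,x_T+1]$. On $[x_T-1,x_T+1]$ it is at most
$$
\sum_Ik^{-E_{\kappa_I}(\tau_I)+\varepsilon/2}\,k^{\tau-\tau_I+o(1)}\le k^{-E^*+\varepsilon/2+o(1)}.
$$
Lemma 4.4 gives the upper bound.

For the lower bound, take a month $I$ attaining the minimum in $E^*$. Perturb $c$ on that month only, as in Theorem 3.1 with $\varepsilon/2$. The laws of the other months are unchanged, so the total variation distance still tends to zero. By the first inequality in (6), the relative change in $\Lambda(x_T)$ is at least $k^{-E^*-\varepsilon/2-o(1)}$. The argument ends as in the previous proof.

Finally, a month whose closure contains a minimizer of $\alpha$ has $\tau_I=\tau$ and $\kappa_I<1$. Hence $E^*<1/2$. ∎

## Appendix: Evaluation of the exponent

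Let $\kappa<1$. The function maximized in (3) is strictly concave, with derivative
$$
\tau-\frac1{K\sqrt{(1-y^2)(1-\kappa^2y^2)}}.
$$
For $\tau\le1/K$, the maximum is at $y=0$ and $E_\kappa(\tau)=(1-\tau)/2$. This is positive, since $K\ge\pi/2$. For $\tau>1/K$, the maximum is at the unique $y\in(0,1)$ with
$$
(1-y^2)(1-\kappa^2y^2)=(K\tau)^{-2}.
$$
Comparison with the endpoints $y=0$ and $y=1$ then gives $E_\kappa(\tau)>\max\{(1-\tau)/2,\,0\}$. In both cases $E_\kappa(\tau)<1/2$, because $\omega_\kappa(y)-\tau(1-y)<1$ on $[0,1]$.

These formulas give the table in Section 3. For $\kappa=0$ we have $\omega_0(y)=(2/\pi)\arccos y$, which leads to (7).

On $[0,1)$, the map $\kappa\mapsto\omega_\kappa$ is continuous in the uniform norm, so $E_\kappa(\tau)$ is continuous there. As $\kappa\uparrow1$, we have $K\to\infty$ and $\omega_\kappa(y)\to1$ for each $y<1$. Hence $E_\kappa(\tau)\to1/2$.
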